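# Locality and Scaling of Non-sequential Recursive Pair Substitution for Markov and Gibbs Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Non-sequential Recursive Pair Substitution (NSRPS, also called byte-pair encoding) in the limit of an infinitely long input. The source is ergodic, with positive entropy and bounded distortion; this covers Markov chains of any order and Gibbs measures. We prove that after $i$ substitutions, an arbitrary change of the text on one side of a point affects the parsing on the other side only within a random distance of order $\ln i$. All moments of the number of affected tokens are bounded uniformly in $i$. The rescaled token boundaries have subsequential limits, and each limit has absolutely continuous gaps and obeys the same deterministic coarsening rule. For first order Markov chains with two cycles of incommensurable log-probability, we prove that the ranked token frequencies, at ranks proportional to $i$, have the universal scaling limit $1/x$. This last convergence is in probability, with the stage sampled according to the rate of replacements. Uniqueness of the limit of the boundaries remains open.

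## I. Introduction

A compression scheme that builds a dictionary also cuts its input into pieces. The entropy fixes how much information these pieces carry in total. It does not say where the cuts fall, how they depend on distant parts of the text, or how often each piece is used. These questions matter for entropy estimation, and also for language models, which see text only through such pieces.

We consider a stationary ergodic sequence $S_0=X=(X_n)_{n\in\mathbb Z}$ over $m$ letters of positive probability, with entropy $h>0$. Logarithms are natural. A word $w$ has probability $\mu(w)$ and *weight* $\varphi(w)=-\ln\mu(w)$. Throughout we assume *bounded distortion*: for some constant $\kappa$,

$$|\varphi(ww')-\varphi(w)-\varphi(w')|\le\kappa\qquad\text{whenever }\mu(ww')>0. \tag{1}$$

This holds for irreducible Markov chains of any finite order, for hidden Markov chains with a positive transition matrix, and for Gibbs measures of Hölder potentials [1].

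NSRPS goes back to Ebeling and Jiménez-Montaño [2]. We use the form given by Grassberger [3], which is essentially byte-pair encoding [4] or Re-Pair [5]. The sequence $S_i$ is obtained from $S_{i-1}$ by finding the pair $u_iu_i'$ with the most non-overlapping occurrences and replacing it, from left to right, by a new character. Ties are broken arbitrarily. As in the analytic part of [3], the input is infinitely long, so counts are exact frequencies. We call the characters of $S_i$ *tokens* and identify them with the words they spell.

Grassberger showed that NSRPS preserves the Markov property, and conjectured that the pair statistics of $S_i$ yield $h$ as $i\to\infty$. This was proved by Benedetto, Caglioti and Gabrielli [6]. Related entropy bounds are in [7,8]. Two further points of [3] concern the tokens themselves.

The first is the consistency of the parsing (Lemma 2 of [3]). Two occurrences of a word are parsed alike if no token straddles their ends. In general, however, the context matters, and its influence can travel. Berglund and van der Merwe [9] showed that appended text can change the last $i$ tokens, and prepended text arbitrarily many. They suggested that such long ripples are uncommon. Nidhögg [10] computed the range for any given dictionary, and showed that it is infinite as soon as a pair $uu$ has been substituted. These are worst case results, and they give no bound uniform in $i$.

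The second point is the numerical observation (Fig. 2 of [3]) that the ranked token frequencies seem to approach a limit which does not depend on the source. Avalos and Can [11] recently derived a Zipf form for this limit from a renormalization equation, using closure approximations and an empirical ansatz.

We address both points. In Sec. II we show that NSRPS is a perturbation of a coarsening process in which the two adjacent intervals of smallest total weight are merged. Unlike the solvable models in which the smallest interval is eliminated [12], this process does not keep the intervals independent. We prove three results.

1. Under (1), the influence of the context reaches only a bounded number of tokens, in every moment and uniformly in $i$ (Theorem 1, Sec. III).
2. Under (1), every subsequential scaling limit of the token boundaries is an exact solution of the coarsening process, with absolutely continuous gaps (Theorem 2, Sec. IV).
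3. For first order Markov chains with two cycles of incommensurable log-probability, the ranked frequencies have an exact universal scaling limit at typical stages of the algorithm (Theorem 3, Sec. V).

## II. NSRPS as a coarsening process

Constants $C,c>0$ depend only on the source, unless a subscript shows otherwise. A quantity is $O(t^{-\infty})$ if it decays faster than every power of $t$. The scales $s,t$ in the lemmata are always sufficiently large.

*Junction* $z$ lies between $X_z$ and $X_{z+1}$. Junctions that separate tokens are *boundaries*, and each replacement deletes one of them. The piece of text $(z,z')$ has *width* $z'-z$, and we denote its weight by $|z,z'|$. Weights increase under inclusion and are additive up to $\kappa$.

Since the source is ergodic and $h>0$, the largest probability of a word of $n$ letters tends to zero. With (1) this gives, for words of positive probability,

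$$cn-C\le\varphi(w)\le Cn. \tag{2}$$

The expected number of $n$ with $\varphi(X_1\dots X_n)\in[a,a+\delta]$ is therefore

$$\sum_{w:\;a\le\varphi(w)\le a+\delta}\mu(w)\le C(1+\delta). \tag{3}$$

Also by (1), the joint law of $n$ disjoint blocks of letters is at most $e^{\kappa n}$ times the product of their laws.

Let $\theta_i$ be the number of replacements per original letter in step $i$. It is non-increasing, since every newly formed pair contains the new token. As in [11], we use $t_i=-\ln\theta_i$ as a clock. "At time $s$" means after all steps with $t_i\le s$, and $\rho(s)$ is the number of tokens per letter at that time. The word $w_i=u_iu_i'$ has probability at least $\theta_i$, so

$$\varphi(w_i)\le t_i. \tag{4}$$

We have $\sum\theta_i\le1$. Moreover, the at most $(m+i)^2$ pairs available in step $i$ have total frequency at least $c/(1+t_i)$. Hence

$$\ln i\le t_i\le(2+o(1))\ln i. \tag{5}$$

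The substitutions can be applied to any *text*, by which we mean a finite or infinite string without a periodic left tail. We need two known facts (see [9], Lemma 2 and Corollary 2, and [6], Theorem 2.1).

- *Cutting.* As long as a junction is a boundary, its two sides are parsed as they would be alone.
- *Gluing.* If $W$ is nonempty, and $W_1|W$ and $W|W_2$ have boundaries at the marked places, then $W_1|W|W_2$ has both.

Both follow by induction on the steps. Indeed, treat the two sides of a boundary separately. The boundary is deleted in step $i$ exactly if the left side ends in $u_i$ after this step and the right side begins with $u_i'$ before it. By cutting, the words $w_i$ are distinct, and at a given time each word is spelled by at most one pair of adjacent tokens.

For a text $Y$ that agrees with $X$ to the right of junction $a$, consider the first junction $\ge a$ which is a boundary of both texts at time $s$. The *front* $F_s^+(a)$ is the supremum of this junction over all such $Y$. Define $F_s^-(b)$ symmetrically. The *penetration depth* is

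$$D(s)=\max\{F_s^+(0),\,-F_s^-(0)\},$$

and $D_i$ is the same quantity after step $i$. It is non-decreasing in time.

Suppose that $F_s^+(a)<F_s^-(b)$. Changing the two sides one at a time and gluing, we find:

> **(F)** Every text that agrees with $X$ on $(a,b)$ has the same boundaries as $X$ in $[F_s^+(a),F_s^-(b)]$, at all times up to $s$.

Put $y_t=(\ln t)^2$, $\lambda=1.1$ and $\mathcal T=\{\lambda^n:n\ge0\}$. We make three definitions.

- $X$ is *$t$-regular* if, for every integer $s\le t^2$, any two adjacent tokens at time $s$ in $[-t^{100},t^{100}]$ have joint weight at least $s-y_t+1$.
- A *$\Gamma$-tie* at time $s$ consists of four boundaries $z_0<z_1<z_2<z_3$ such that $|z_0,z_3|\le3s$, and $|z_0,z_2|$ differs from $|z_1,z_3|$ by at most $\Gamma$.
- A *staircase* at time $s$ consists of consecutive boundaries $z_0<\dots<z_n$ whose pair weights $d_l=|z_{l-1},z_{l+1}|$ are at most $\lambda s$ and nearly monotone. This means $d_{l'}\ge d_l-y_s$ for all $l<l'$ (a *rising* staircase), or the mirror image. It is *strict* if it contains no $(\ln s)^3$-tie.

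**Lemma 1.** *(a) $X$ is $t$-regular with probability $1-O(t^{-\infty})$.*

*(b) If it is, the following holds in $[-t^{99},t^{99}]$ for all $s\le t^2$. Any three boundaries present at time $s$, or just before a step with $t_i=s$, span a weight at least $s-y_t$. Every token at time $s$ has weight at least $s/4-3y_t$.*

*(c) We have $(1-o(1))h/t\le\rho(t)\le(2+o(1))h/t$.*

**Lemma 2.** *Let $X$ be $s$-regular, and let the interval $I\subset[-s^{90},s^{90}]$ contain no staircase at time $s$ of width $\ge w$. Then*

$$F^+_{\lambda s}(a)\le F_s^+(a)+w+Cs,$$

*provided $a$ and the right hand side lie in $I$. The mirror statement holds for $F^-$.*

**Lemma 3.** *Let $2s\le t\le s^{3/2}$. There is an even number $\nu=\nu(s,t)$ with the following property. Let $X$ be $s$-regular, and let $z_0<\dots<z_n$ be a strict staircase at time $s$ in $[-s^{90},s^{90}]$. Then $|z_l,z_{l+\nu}|$ is strictly monotone in $l$. Moreover, any two adjacent tokens at time $t$ that lie in $[z_0+Ct,z_n-Ct]$ and have joint weight at most $\lambda t$ make up a piece $(z_l,z_{l+\nu})$.*

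Together with (4), Lemma 1 says that a pair is merged when the clock reaches its weight, up to an error $y_t$. We shall use nothing else about the order of the substitutions. By Lemma 2, influence travels fast only along staircases. By Lemma 3, a wide staircase persists and controls the weights of much later tokens.

**Proof of Lemma 1.** Write $y=y_t$. At time $s$ no pair has frequency above $2e^{-s}$, where the factor 2 allows for overlaps. By (3), at most $Ce^{s-y}$ words have weight below $s-y+1$. Pairs this light thus have density at most $Ce^{-y}$, and a union bound gives (a). (Counting light pairs is a standard device in grammar compression [7,13].)

Three boundaries as in (b) enclose two adjacent tokens of time $\lceil s\rceil-1$. This proves the first claim of (b), which we call the *three point bound*.

Let $x$ be a token of weight $\ell$ at time $s$. The token starting at its right end has grown by successively absorbing pieces on its right. If it grows from $g$ to $gw$ at time $\sigma$, then

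$$\varphi(xg)\ge\sigma-y\ge\varphi(gw)-y.$$

So every absorbed piece has weight at most $\ell+2y$. Write the neighbour at time $s$ as $gw'w$, where $w',w$ are the last two absorbed pieces. When $w'$ was absorbed, the three boundaries delimiting $w'$ and $w$ were present. Hence

$$\varphi(gw')\le\varphi(w'w)+y\le2\ell+5y+\kappa.$$

It follows that $s-y\le\varphi(xgw'w)\le4\ell+8y$. If fewer than two pieces were absorbed, a single letter takes the place of $gw'$ and the same bound holds. This proves (b).

A stretch of $N$ letters has weight $hN+o(N)$. Cutting it into tokens gives $h\le(t+\kappa)\rho(t)$. Cutting it into pairs, in both possible ways, gives $2h\ge(t-y)(\rho(t)-Ce^{-y})-\kappa\rho(t)$. This proves (c). ∎

**Proof of Lemma 2.** Fix $Y$. Let $z_0<z_1<\dots$ be the common boundaries $\ge a$ at time $s$. By cutting, they are consecutive boundaries in both texts. Let $z_n$ be the last one not exceeding $z_0+w+Cs$. Suppose that none of $z_0,\dots,z_n$ is still common at time $\lambda s$, and let $e_l$ be the first step in which $z_l$ is deleted in one of the texts.

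By Lemma 1, three consecutive tokens weigh at least $5s/4-4y_s-\kappa>\lambda s$. By (4), for $1\le l<n$ neither text can delete both $z_l$ and $z_{l+1}$ by time $\lambda s$. Each such $z_l$ is therefore deleted in exactly one text. After step $e_l$ the two parsings differ at $z_l$, so by cutting none of $z_0,\dots,z_{l-1}$ is common then. Thus $e_0\le e_1\le\dots\le e_{n-1}$.

For $1\le l<l'\le n-2$, the points $z_{l'-1},z_{l'},z_{l'+1}$ are boundaries of $X$ just before step $e_l$. Hence $d_{l'}\ge t_{e_l}-y_s$. On the other hand, $d_l\le t_{e_l}\le\lambda s$ for every $1\le l\le n-2$, by (4). So $z_0,\dots,z_{n-1}$ is a staircase. Its width is at least $w$ if $C$ is large, a contradiction. ∎

**Proof of Lemma 3.** Let the staircase be rising. Strictness gives $d_{l+1}-d_l>(\ln s)^3$, so each token outweighs the one two places to its left by at least $(\ln s)^3-2\kappa$. Consequently, for every even $\nu$,

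$$|z_{l+1},z_{l+1+\nu}|-|z_l,z_{l+\nu}|>y_s,\qquad 0.99\le\frac{|z_l,z_{l+\nu}|}{\nu s/2}\le1.11. \tag{6}$$

Put $T_0=s$ and $T_g=0.6\cdot2^gs$ for $g\ge1$. We claim that at time $T_g\le2t$ the staircase is parsed into blocks of $2^g$ of its original tokens, except for at most $3\cdot2^g$ original tokens at each end.

Let $U_1,\dots,U_N$ be these blocks at time $T_g$. Two adjacent blocks weigh less than $T_{g+1}-y_s$. Three adjacent blocks weigh more than $T_{g+1}$, by Lemma 1 if $g=0$ and by (6) otherwise. So at time $T_{g+1}$ each of $U_3,\dots,U_{N-2}$ either stands alone or forms a token with exactly one neighbour, and no two adjacent blocks both stand alone.

Suppose that $U_l$ stands alone, with $3\le l\le N-3$. Then $U_{l+1}$ was merged with $U_{l+2}$ while the pair $U_lU_{l+1}$ was present. The three point bound and (4) give $\varphi(U_lU_{l+1})\ge\varphi(U_{l+1}U_{l+2})-y_s$, contrary to (6). Thus $U_3,\dots,U_{N-3}$ are all paired, and the claim follows by induction.

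Now choose $g\ge1$ with $T_g\le t<T_{g+1}$. Away from the ends, a pair at time $t$ is a piece $(z_l,z_{l+\nu})$ with $\nu/2^g\in\{2,3,4\}$. If its weight is at most $\lambda t$, that weight lies in $[0.99t,1.1t]$. Then (6) gives $0.89\le\nu s/2t\le1.12$. Since $1.12/0.89<4/3$, at most one of the three values of $\nu$ is possible, and it depends only on $s$ and $t$. ∎

## III. The penetration depth

We must show that wide staircases are rare. The difficulty is that their boundaries are selected by the dynamics, and might be selected so as to line up. To control this, let $\mathcal M(s,r)$ be the set of junctions $z$ which are boundaries at time $s$ in every text that agrees with $X$ on $(z-r,z+r)$. Membership depends on $2r$ letters only. The density of this set is at most $\rho(s)\le C/s$.

We need four more lemmata.

**Lemma 4.** *For $r\ge s^5$ we have $\Pr(D(s)>r)\le C\exp(-cr^{1/4})$.*

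**Lemma 5.** *(a) Let $W_1,\dots,W_n$ be intervals of size $\delta\ge1$. Consider the event that $\mathcal M(s,r)$ contains points $0=z_0<\dots<z_n$ with $z_l-z_{l-1}\ge2r$ and $|z_{l-1},z_l|\in W_l$. Its probability is at most $(C/s)(C\delta/s)^n$.*

*(b) Let $q\ge C(1+r/t)$ and $k\ge4nq$ be integers, and let $I\subset[-t^{99},t^{99}]$. Consider the event that $X$ is $t$-regular and $I$ contains a staircase at time $t$ with $k$ tokens and all its boundaries in $\mathcal M(s,r)$. Its probability is at most*

$$\frac{Ck|I|}{s}\left[\frac{Cq}{s}\Big(\frac{nqt}{k}+y_t\Big)\right]^n. \tag{7}$$

**Lemma 6.** *Fix $\varepsilon>0$. With probability $1-O(t^{-\infty})$, we have $D(t)\le t^{1+\varepsilon}$ and $[-t^{99},t^{99}]$ contains no staircase at time $t$ of width $\ge t^{1+\varepsilon}$. The probability that a $(\ln t)^3$-tie at time $t$ starts in $[0,t)$ is at most $t^{-0.9}$.*

**Lemma 7.** *Let $\pi(t,k)$ be the probability that a staircase at time $t$ of width $\ge kt$ starts in $[0,t)$. For each integer $p\ge23$ there is $K$ such that $\pi(t,k)\le k^{-p}$ whenever $t\in\mathcal T$ and $K\le k\le t^{30}$.*

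Lemma 4 is a crude starting bound. Lemma 5 says that locally determined points rarely form arithmetic progressions. This improves the exponent from 5 to $1+\varepsilon$. Lemma 7 removes the remaining loss, and is the main step.

**Proof of Lemma 4.** We use the classical first moment count of increasing subsequences [14]. Let $L=Cs$ bound the token widths, and put $b=\lceil r^{1/4}\rceil\ge2L$. By (1) and (2), except with probability $CrLe^{-cb}$, no $b$ consecutive letters in $[0,2r]$ have a period $\le L$. Assume this.

Fix $Y$, and follow the first common boundary $\ge0$ through the steps. If it moves in step $i$, then $w_i$ lies across its old position in one of the texts. It moves at most to the end of $u_i'$, or to the end of the run if $u_i=u_i'$. So each jump from a position $\le r$ has size at most $b$.

Put $n=\lfloor r/3b\rfloor-1$. If the common boundary passes $r$, it jumps from each interval $[3lb,3lb+b)$ with $1\le l\le n$. Thus there are steps $i_1<\dots<i_n$ such that $w_{i_l}$ occurs in $X$ within $[3lb-L,3lb+b+L]$. This event does not involve $Y$, and the intervals are disjoint. By (1), (3) and (4), its probability is at most

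$$\sum_{i_1<\dots<i_n}\prod_{l=1}^n Cb\,\mu(w_{i_l})\le\frac{(Cbs)^n}{n!}\le e^{-n}.$$

The other front is treated in the same way. ∎

**Proof of Lemma 5.** (a) Decompose the text into the blocks of $2r$ letters around the $z_l$ and the $n$ possibly empty words between them. Bound its probability by (1). Once the blocks are fixed, the weight of each intermediate word is confined to an interval of size $\delta+C$. By (3), each intermediate word then contributes a factor $C\delta$. Each of the $n+1$ blocks contributes a factor $C/s$.

(b) Divide the tokens into at least $k/4nq$ consecutive groups of $2nq$ tokens. The $d_l$ are monotone up to $y_t$ and bounded by $\lambda t$. So in some group they vary by at most $Cnqt/k+y_t$.

Take every $2q$-th boundary of this group. The $n$ resulting gaps have widths at least $2r$. Their weights are at most $2qt$, and lie in a common interval of size $\delta=Cq(nqt/k+y_t)$. This interval is contained in one of at most $k$ fixed intervals of size $2\delta$. Apply (a), and sum over these intervals and over the starting point. ∎

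**Proof of Lemma 6.** Call $\alpha>1$ *admissible* if $\Pr(D(s)>s^\alpha)=O(s^{-\infty})$. By Lemma 4, the value 5 is admissible.

Let $\alpha$ be admissible and put $s=t^{1/\alpha}$. By (F) and a union bound, with probability $1-O(t^{-\infty})$ every boundary at time $t$ in $[-t^{99},t^{99}]$ belongs to $\mathcal M(s,\lceil2t\rceil)$. Apply (7) with constant $q$ and $k=\lceil t^{1-1/\alpha+\varepsilon}\rceil$, where $0<\varepsilon<1/\alpha$. The bracket is at most $C_nt^{-\varepsilon}$, and $n$ is arbitrary. So with probability $1-O(t^{-\infty})$, all staircases at time $t$ in this region have width less than $Ct^{2-1/\alpha+\varepsilon}$.

Here and below, let $s_0$ be the largest element of $\mathcal T$ not exceeding $t^{1/5}$. By Lemma 4, $D(s_0)\le t$ with probability $1-O(t^{-\infty})$. Apply Lemma 2 and the staircase bound just proved at all times of $\mathcal T\cap[s_0,t]$. Summing a geometric series gives $D(t)\le Ct^{2-1/\alpha+\varepsilon}$ with probability $1-O(t^{-\infty})$.

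Thus every number above $2-1/\alpha$ is admissible. The iteration $\alpha\mapsto2-1/\alpha$ converges to 1, which proves the first two assertions.

For the last one, take $s=t^{0.99}$ and $r=\lfloor ct\rfloor$ with $c$ small. With probability $1-O(t^{-\infty})$, the boundaries at time $t$ in $[0,Ct]$ lie in $\mathcal M(s,r)$ and are at least $2r$ apart. In a tie, the first and third gap weights differ by at most $(\ln t)^3+2\kappa$. Sum Lemma 5(a) over unit intervals and starting points. This gives $Ct\cdot t^2(\ln t)^3s^{-4}=o(t^{-0.9})$. ∎

**Proof of Lemma 7.** We use induction on $t\in\mathcal T$. For any fixed $t_0(p)$, the claim is empty for $t\le t_0$ once $K>t_0^{30}$. For $t>t_0$ and $k\ge t^{1/(10p)}$ it follows from Lemma 6. So let $K\le k<t^{1/(10p)}$. No constant below depends on $K$.

Put $M=k^{1/20}$, and let $s$ be the largest element of $\mathcal T$ not exceeding $t/M^2$. Call the times $s'\in\mathcal T\cap[s_0,s)$ *early*, and put

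$$w(s')=\frac{kt}{M}\sqrt{s'/s}.$$

Let $G$ be the event that the following conditions hold.

1. $X$ is $s'$-regular for all $s'\in\mathcal T\cap[s_0,t]$, and at time $s_0$ all fronts starting in $[0,kt]$ have moved by at most $t$.
2. For $s'\in\mathcal T\cap[t/k^2,t]$, there is no $(\ln s')^3$-tie at time $s'$ in $[0,kt]$.
3. For early $s'$, there is no staircase at time $s'$ of width $\ge w(s')$ in $[0,kt]$.

By Lemmata 1, 4 and 6, the first two conditions fail with probability at most

$$Ck^5t^{-0.9}+O(t^{-\infty})\le t^{-1/2}\le k^{-5p}.$$

For the third, note that $kM\sqrt{s/s'}\le w(s')/s'\le s'^{\,30}$, so the induction hypothesis applies. The failure probability is at most

$$\sum_{s'}CkM^2\,\frac{s}{s'}\Big(kM\sqrt{s/s'}\Big)^{-p}\le CM^{22-p}k^{-p}.$$

Place $N\ge cM$ adjacent blocks of $\lceil C_1kt/M\rceil$ letters in $[t,kt]$. A staircase counted by $\pi(t,k)$ covers all of them. We call it the *late* staircase. On $G$, Lemma 2 shows that by time $s$ the fronts entering a block have moved by at most $Ckt/M$. For large $C_1$, (F) then implies that the letters of a block determine the parsing of its middle third at all times up to $s$.

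Call a staircase at an early time *wide* if its width is at least $Mt$. We distinguish two cases, assuming that $G$ holds and that the late staircase exists.

*Case 1: every middle third contains a wide staircase.* For each block, parsed alone, select a wide staircase in its middle third by a fixed rule. Let $s'$ be its time, and $z_l$ its boundary nearest to its midpoint. Assign to the block the number

$$\xi=|z_l,z_{l+\nu(s',t)}|.$$

This is the same partially defined function of the letters for every block.

On $G$, the selected staircase is also a staircase of $X$. It satisfies $w(s')>Mt$, hence $s'\ge t/k^2$, and so it is strict. By Lemma 3, $\xi$ lies between the weights of two pairs of the late staircase, one on either side of $z_l$ and both inside the block. On $[t,kt]$ the late staircase is also strict. Therefore $\xi_1,\dots,\xi_N$ is strictly monotone.

For independent, identically distributed blocks this has probability at most $2/N!$. By (1), Case 1 has probability at most $2e^{\kappa N}/N!$.

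*Case 2: some middle third contains no wide staircase.* Inside it we can apply Lemma 2 with the widths $\min\{w(s'),Mt\}$. The fronts at time $s$ then move by at most $CMt\ln k\le M^2t/2$. By (F), all boundaries in its central part belong to $\mathcal M(s,\lceil M^2t\rceil)$.

The late staircase has at least $ck/M$ tokens there. Apply (7) with this number of tokens, $q=\lceil CM^2\rceil$ and $n=2p+5$. The bracket is at most

$$C_p\big(M^7/k+M^4y_t/t\big)\le C_pM^{-13}.$$

So Case 2 has probability at most $C_pk^3M^{-13n}\le C_pk^{-1.3p}$.

Altogether,

$$\pi(t,k)\le k^{-5p}+CM^{22-p}k^{-p}+2e^{\kappa N}/N!+C_pk^{-1.3p}.$$

Since $p\ge23$ and $N\ge ck^{1/20}$, this is at most $k^{-p}$ when $K$ is large. ∎

We can now prove the main result.

**Theorem 1.** *Let the source be stationary and ergodic, with $h>0$ and bounded distortion (1). For every $p$ and all $t,k\ge1$,*

$$\Pr(D(t)>kt)\le C_p\,k^{-p}. \tag{8}$$

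*Consequently, all moments of $D_i/\ln(i+1)$, and of the number of tokens of $S_i$ in $[-D_i,D_i]$, are bounded uniformly in $i$.*

**Proof.** By monotonicity we may take $t\in\mathcal T$ large. For $k>t^4$, use Lemma 4. For $K\le k\le t^4$, apply Lemma 2 at the times $s\in\mathcal T\cap[s_0,t)$ with widths $k\sqrt{ts}$. This gives $D(t)\le Ckt$, except with probability

$$O(t^{-\infty})+\sum_s\frac{Ckt}{s}\Big(k\sqrt{t/s}\Big)^{-p}\le C_pk^{1-p},$$

by Lemma 7. Since $p$ is arbitrary, (8) follows, and (5) gives the moments of $D_i$.

By Lemma 1, the number of tokens is at most $C(1+D_i/t_i)$, except on an event of probability $O(t_i^{-\infty})$. On that event it is at most $2D_i$, and the Cauchy–Schwarz inequality finishes the proof. ∎

The order $\ln i$ is optimal, since $D_i$ is at least the distance to the next boundary. Note that only $X$ is random. The modified text may be chosen after seeing $X$, and need not be a possible output of the source. In particular, an insertion, a cut or a one-letter edit at a given place destroys a number of tokens with uniformly bounded moments.

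## IV. Scaling limits of the boundaries

Theorem 1 prevents the token weights from concentrating on special values.

**Lemma 8.** *Let $\mathcal O\subset[0,4t]^n$ be a union of cubes of the unit grid, with volume $\eta t^n$. Consider the event that there are boundaries $z_0<\dots<z_n$ at time $t$ with $z_0\in[0,t)$ and $(|z_{l-1},z_l|)_l\in\mathcal O$. For every $0<\varepsilon<1$, its probability is at most $C_{n,\varepsilon}\,\eta^{1-\varepsilon}$. In particular, for $\Gamma\ge1$ a $\Gamma$-tie starts in $[0,t)$ with probability at most $C\sqrt{\Gamma/t}$.*

**Proof.** We may assume $t^{-n}\le\eta\le1$. Put $M=\eta^{-\varepsilon/(n+1)}$ and $r=\lfloor ct\rfloor$ with $c$ small. Apply (8), at time $t/M$, to the fronts from a grid of spacing about $r/4$ in $[-r,C_nt]$. Then use (F) and Lemma 1. Except with probability $C_{n,p}M^{-p}+O(t^{-\infty})$, all the boundaries in question lie in $\mathcal M(t/M,r)$ and are at least $2r$ apart.

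By Lemma 5(a), the remaining probability is at most $C_nM^{n+1}\eta=C_n\eta^{1-\varepsilon}$. Choose $p$ so that $M^{-p}\le\eta$. ∎

Let $\sigma(z)$ be the time at which junction $z$ is deleted. The whole history is described by the marked point process

$$\Pi_t=\{(hz/t,\ \sigma(z)/t):z\in\mathbb Z\}.$$

**Theorem 2.** *Under the assumptions of Theorem 1, every sequence $t\to\infty$ has a subsequence along which $\Pi_t$ converges in law. Each limit is translation invariant. The sets $B(\tau)$ of its points with marks $>\tau$ have the following properties.*

*(a) The gaps of $B(\tau)$ lie in $[\tau/4,\tau]$. Each point is deleted at the first moment $\tau$ at which the distance between its two neighbours equals $\tau$.*

*(b) The $n$ gaps following a typical point of $B(\tau)$ have a joint density, which belongs to $L^q$ for every $q<\infty$.*

*(c) If the source is an aperiodic Markov chain, the joint law of $B(\tau)\cap(-\infty,0)$ and $B(\tau)\cap(k\tau,\infty)$ is within $C_pk^{-p}$ of the product law in total variation, for every $p$.*

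**Proof.** By Lemma 1(c), the points with marks above $\tau$ have intensity at most $C/\tau$. This gives tightness on $\mathbb R\times(0,\infty]$, and excludes infinite marks in the limit. Translation invariance follows from stationarity. By the Shannon–McMillan–Breiman theorem and (1), we have $|z,z'|=h(z'-z)+o(t)$ uniformly on windows of width $O(t)$, in probability.

Thus (4) and Lemma 1(b) become exact in the limit. The gaps lie in $[\tau/4,\tau]$, and three points with marks $\ge\tau$ span a distance at least $\tau$. A point with mark $\tau$ lies between two neighbours at distance exactly $\tau$ from each other. These neighbours have marks at least $5\tau/4$, since the interval just formed can only merge with one of size at least $\tau/4$.

Suppose the neighbours of a point were at distance exactly $\tau'$ at an earlier moment $\tau'$. By the three point bound, one of them would have mark $\tau'$. This produces an exact tie, which has probability zero by Lemma 8. This proves (a).

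Let $O$ be an open set of gap vectors. Exhaust it from within, and apply Lemma 8 at time $\tau t$ together with the portmanteau theorem. The number of points of $B(\tau)$ in an interval of size $h\tau$ is bounded, and its intensity is at least $1/\tau$. Hence the law of $n$ consecutive gaps gives $O$ a mass at most $C_{n,\varepsilon}(|O|/\tau^n)^{1-\varepsilon}$. This law therefore has a density in weak $L^{1/\varepsilon}$. Its support is bounded and $\varepsilon$ is arbitrary, so (b) follows.

For (c), divide the separating stretch into thirds. By (8), except with probability $C_pk^{-p}$, the boundaries on either side are those obtained by cutting out the middle third. The letters on the two sides of the middle third become independent in total variation as $t\to\infty$. By (a) and (b), almost surely no mark equals the given $\tau$. So the boundary sets converge, and the bound passes to the limit by lower semicontinuity of total variation. ∎

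The rule in (a) contains no trace of the source, or of the way ties between pairs were broken.

## V. Ranked frequencies for Markov sequences

In this section $X$ is an irreducible first order Markov chain with $h>0$. A *cycle* is a closed path of positive probability, and its probability is the product of its transition probabilities.

We follow the idea of Kesten's ratio limit theorem [15], in which one local pattern is exchanged for another. Here the exchange must leave the parsing intact on all larger scales.

**Lemma 9.** *For every cycle of probability $e^{-\delta_0}$ there is a positive integer multiple $\delta$ of $\delta_0$ with the following property. For each $\eta>0$ there are words $Q,Q'$, with the same first letter and the same last letter, such that $\mu(Q')=e^{-\delta}\mu(Q)>0$. Given $Q$ at the origin, the surrounding text has the following property with probability at least $1-\eta$: a piece $gQg'$ ever becomes a token if and only if $gQ'g'$ does so in the text with $Q$ replaced by $Q'$.*

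The proof has three steps. We construct many slightly different texts, find two whose boundaries nearly coincide at one time, and show that these two never separate.

**Proof.** We choose constants $k$, $\varepsilon$ and $N$ in this order, and then a large $s\in\mathcal T$.

Let the cycle lead from the letter $a$ along a word $\gamma$ ending in $a$. Start with the block $X_1\dots X_{\lfloor\sqrt s\rfloor}$. Insert $\gamma$ after a uniformly chosen occurrence of $a$ in the block, and repeat this with the enlarged block. We obtain texts $X^0=X,X^1,\dots,X^N$, which agree outside the block.

One insertion produces a law whose density with respect to the source is

$$e^{\delta_0}\,\frac{\#(a\gamma\text{ in the new block})}{\#(a\text{ in the old block})}.$$

By the ergodic theorem this tends to 1. So for fixed $N$ and $s\to\infty$, the insertions are possible with probability tending to 1, and the law of each $X^d$ tends to that of $X$ in total variation.

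Put $r(s')=ks'(s'/s)^{1/4}$. Call $X^d$ *good* if its insertions were possible and the following holds for all $s'\in\mathcal T$ with $s'\ge s$.

1. The text is $s'$-regular.
2. At time $s'$, the fronts leaving the two ends of the block have moved by at most $r(s')$.
3. Within distance $10r(s')$ of the origin there is no $\Gamma$-tie at time $s'$, where $\Gamma=C_2\varepsilon s+(\ln s')^3$.

Here $C_2$ is a large constant of the source. By Lemma 1, (8) and Lemma 8, the failure probability is at most $Ck^{-2}+Ck\sqrt\varepsilon+o(1)$. Choose $k$ large and then $\varepsilon$ small, so that this is below $1/3$.

Divide the $ks$ junctions on either side of the block into cells of size $\lceil\varepsilon s\rceil$, and count the block as one more cell. In a good text, each cell contains at most one boundary at time $s$. There are at most $2^{2k/\varepsilon+3}$ patterns of occupied cells. Take $N$ more than twice this number. Then with positive probability, two good texts $X^d,X^{d'}$ with $d<d'$ have the same pattern.

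For such a pair, match the boundaries at time $s$ cell by cell. Outside the cells they coincide by condition 2. Corresponding pieces differ in weight by at most $C_2\varepsilon s$. Call a piece between two matched boundaries *discrepant* if it is a token, at time $s$ or later, in exactly one of the two texts. Tokens of time $s$ are not discrepant. By cutting and condition 2, a discrepant token created by time $s'\in\mathcal T$ lies within $r(s')$ of the block.

Suppose that discrepant tokens exist, and let $J=(z_1,z_3)$ be one of least weight. Call the text in which it is a token $A$, and the other text $A'$. Its two parts $(z_1,z_2)$ and $(z_2,z_3)$ are lighter, so each is at some time a token of $A'$.

Consider the first step in which $A'$ deletes one of $z_1,z_2,z_3$. It cannot delete $z_2$, since that would create $J$. By symmetry, let it delete $z_1$. It then creates a token $J'=(z_0,z_2)$. This overlaps $J$ without nesting, so $J'$ is also discrepant. Minimality and the three point bound give

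$$|J'|_{A'}-y_{s'}\le|J|_{A'}\le|J|_A+C_2\varepsilon s\le|J'|_{A'}+C_2\varepsilon s,$$

where $s'$ is the last time in $\mathcal T$ strictly before the time of this step. Hence $z_0,z_1,z_2,z_3$ form a tie excluded by condition 3. So there are no discrepant tokens.

There are finitely many possibilities for $d,d'$ and the two blocks. Fix one which occurs with positive probability, and put $\delta=(d'-d)\delta_0$. For a set of surroundings of positive probability, any piece containing all the cells becomes a token with one block if and only if it does with the other. By martingale convergence, this set has conditional probability at least $1-\eta$ given suitable finite words on the two sides, which we take to cover the cells. Attaching these words to the two blocks gives $Q$ and $Q'$. ∎

Let $V(\sigma)$ be the number of substitutions made by time $\sigma$, and put

$$v(\sigma)=V(\sigma)e^{-\sigma}=\sum_{t_i\le\sigma}\theta_i\,e^{-(\sigma-t_i)}.$$

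This is the rate of replacements, averaged over the last unit of time with an exponential kernel. Let $f_\sigma(1)\ge f_\sigma(2)\ge\dots$ be the frequencies, per original letter, of the tokens at time $\sigma$.

**Theorem 3.** *Let $X$ be an irreducible first order Markov chain with $h>0$, having two cycles whose log-probabilities have an irrational ratio. Draw $\sigma$ from $[t,4t]$ with density proportional to $v(\sigma)$. As $t\to\infty$, for every real $\delta$ and every $0<x<1$,*

$$\frac{V(\sigma+\delta)}{V(\sigma)}\to e^\delta,\qquad e^\sigma f_\sigma\big(\lceil xV(\sigma)\rceil\big)\to\frac1x \tag{9}$$

*in probability.*

**Proof.** By Lemma 1(c),

$$\int_t^\infty v\le e^{-t/2}+\rho(t/2)\le\frac Ct,\qquad\int_t^{4t}v\ge(1-e^{-t})\big(\rho(t)-\rho(3t)\big)\ge\frac ct. \tag{10}$$

Put $\theta(w_i)=\theta_i$, and $\theta(w)=0$ for all other words. For a word of at least two letters, $\theta(w)$ is the probability that $w$ occurs at a given place and that this occurrence ever becomes a token. In particular $\theta(w)\le\mu(w)$. For a fixed word $Q$ of positive probability, define

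$$v_Q(\sigma)=\frac{e^{-\sigma}}{\mu(Q)}\,\#\{(g,g'):\theta(gQg')\ge e^{-\sigma}\}.$$

We first show that

$$\int_{t/2}^{3t}\big|v_Q(\sigma)-\sigma v(\sigma)/h\big|\,d\sigma\to0. \tag{11}$$

Let $n_Q(w)$ count the occurrences of $Q$ in $w$. A word $w$ contributes only for $\sigma\ge\varphi(w)$, and it contributes at most $e^{-\sigma}|n_Q(w)/\mu(Q)-\sigma/h|$. Fix $\varepsilon>0$ and split the integral into three parts.

- Consider the words with $\varphi(w)\le3t$ and $|n_Q(w)/\mu(Q)-\varphi(w)/h|>\varepsilon t$. By the large deviation bound for finite Markov chains, the sum of their probabilities is exponentially small in $t$. So is their contribution.
- By (3), the range $\sigma>\varphi(w)+\varepsilon t$ contributes at most $C_Qt^2e^{-\varepsilon t}$.
- By (10), the remainder is at most $C\varepsilon t\int_{t/2}^{3t}v\le C\varepsilon$.

This proves (11).

Now take $\delta,Q,Q'$ from Lemma 9. The surroundings have the same law given $Q$ as given $Q'$. In a $t$-regular text, only boundedly many tokens of weight between $t/2$ and $4t$ ever contain a given letter, because each merger adds a weight at least $t/9$. In any text there are at most $Ct$ such tokens. Lemmata 9 and 1(a) therefore give

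$$\frac1{\mu(Q)}\sum_{t/2\le\varphi(gQg')\le3t}\big|\theta(gQg')-e^\delta\theta(gQ'g')\big|\le C\eta+o(1).$$

For $\theta,\theta'\ge0$ we have the identity

$$\int_{\mathbb R}e^{-\sigma}\,\big|\mathbf 1[\theta\ge e^{-\sigma}]-\mathbf 1[\theta'\ge e^{-\sigma}]\big|\,d\sigma=|\theta-\theta'|.$$

For $\sigma\in[t,2t]$, words $gQg'$ heavier than $3t$ contribute to neither $v_Q(\sigma)$ nor $v_{Q'}(\sigma+\delta)$. By (3), those lighter than $t/2$ contribute exponentially little. Hence

$$\int_t^{2t}|v_Q(\sigma)-v_{Q'}(\sigma+\delta)|\,d\sigma\le C\eta+o(1).$$

Apply (11) to $Q$ and $Q'$. Since $\eta$ is arbitrary and $\delta$ does not depend on it, we obtain

$$\int_t^{2t}|v(\sigma+\delta)-v(\sigma)|\,d\sigma=o(1/t). \tag{12}$$

The numbers $\delta$ satisfying (12) form a group. This group is closed, because for $|\delta|\le1$ the left hand side is at most $C|\delta|/t$, by the definition of $v$ and (10). It contains two numbers with an irrational ratio, so it is all of $\mathbb R$. Together with (10), this proves the first limit in (9).

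For $u>0$, let $H$ be the number of tokens with frequency at least $e^{u-\sigma}$ at time $\sigma$. Frequencies only decrease after creation, so $H\le m+V(\sigma-u)$.

For a lower bound, fix $\varepsilon>0$ and $L>u+\varepsilon$. In a regular region, an occurrence created after time $\sigma-L$ cannot be absorbed by time $\sigma$, since the result would weigh at least $5\sigma/4-o(t)$. Such absorptions therefore have total density $O(t^{-\infty})$. A token created between times $\sigma-L$ and $\sigma-u-\varepsilon$ must lose a frequency at least $\varepsilon e^{-\sigma}$ to drop out of the count. Thus

$$H\ge V(\sigma-u-\varepsilon)-V(\sigma-L)-e^\sigma O(t^{-\infty}).$$

By (10), $v(\sigma)\ge t^{-3}$ with probability tending to 1. Use the first limit in (9), and then let $\varepsilon\to0$ and $L\to\infty$. This gives $H/V(\sigma)\to e^{-u}$ for every $u>0$, which is the second limit in (9). ∎

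The theorem covers the iid sequence with $p_0(0)=0.29$ in Fig. 2 of [3]. It also confirms, for these chains and in this averaged sense, the limiting exponent predicted in [11]. It does not cover the fair coin. There the proof gives the first limit in (9) only for the multiples of some $\delta>0$, so that a log-periodic modulation is not excluded.

## VI. Conclusions

NSRPS chooses its substitutions by frequency alone, and nothing in this rule prevents long chains of dependence. We have shown that for ergodic sources of positive entropy and bounded distortion, such chains remain uniformly rare as the dictionary grows. On typical text the algorithm thus acquires a property which locally consistent parsings [16] obtain by design. The same estimate identifies the equation obeyed by every scaling limit of the boundaries. For the Markov chains of Theorem 3, it also gives a limit of the ranked frequencies that does not depend on the source.

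Some assumption on the source is necessary. Take independent runs of a letter $a$, separated by single letters $b$, with large finite mean and infinite variance. The first substitution is $aa$, a change of parity travels to the end of a run, and already $D_1$ has infinite mean. We do not claim that natural language satisfies (1), and we have not treated dictionaries learned from finite samples.

Our results on universality are partial in two respects. Theorem 3 allows exceptional stages, which together account for a vanishing fraction of the replacements. Theorem 2 shows that all limits obey the same rule, but not that they have the same law. We conjecture that there is a single self-similar limit for all sources satisfying (1).
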